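# Optimal simplicial Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial Hopfield network places Hebbian weights on sets of neurons, and recalls a memory by letting every neuron repeatedly take the sign of its input. Suppose we may use only $\binom N2$ weights, as many as a pairwise network on $N$ neurons, but may choose which simplices carry them before seeing the patterns. How many random patterns can the best choice store? For exact recall from cues with a fraction $\rho$ of random errors, we prove that the answer is $(1+o(1))N\log_2N/(4h(\rho))$, where $h$ is the binary entropy. This exceeds the pairwise Hebbian capacity by a factor of order $\log^2N$, and no recall algorithm could do better with this many Hebbian weights. We also show that $\alpha N$ patterns can be recalled in polynomially many updates, for every constant $\alpha$. The learning rule and update rule are the traditional ones, and there are no hidden neurons.

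## 1 Introduction

The network of Hopfield (1982) uses $\binom N2$ Hebbian weights. It holds about $N/(4\ln N)$ random patterns as exact fixed points (McEliece et al., 1987), and is predicted to hold about $0.14N$ if errors are tolerated (Amit et al., 1985). Even optimised pairwise weights hold at most about $2N$ (Cover, 1965; Gardner, 1988).

Connections among $k$ neurons raise the capacity to order $N^{k-1}$, up to a logarithm, but need order $N^k$ weights (Baldi & Venkatesh, 1987; Newman, 1988; Krotov & Hopfield, 2016). Under random dilution, capacity is found to fall in proportion to the number of weights, both on graphs (Löwe & Vermet, 2015) and at higher orders (Bhattacharjee & Martin, 2025; Sugawara & Hukushima, 2026). In all these results, each weight accounts for a bounded number of recalled bits.

Burns & Fukai (2023) placed Hebbian weights on a simplicial complex and compared networks with an equal number, $\binom N2$, of weights. In their simulations, random mixtures of edges, triangles and tetrahedra outperformed the pairwise network. They suggested studying less random choices of simplices. We ask the extremal version of this question: what is the capacity of the *best* choice?

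Our main contributions are:

- *We determine the optimal capacity, including its constant.* It is $(1+o(1))N\log_2N/(4h(\rho))$, which amounts to $\frac12\log_2N$ bits per weight. We know of no earlier result in which Hebbian weights and the Hopfield update recall an unbounded number of random bits per weight.
- *We reach every linear load in polynomial time.* In particular, choosing the simplices without seeing the patterns is more powerful than optimising pairwise weights after seeing them.
- *We show that Hebbian networks can be programmed through their complexes.* A vanishing fraction of the weights makes the network run a space-bounded algorithm which measures the remaining weights exactly.

## 2 Designed simplicial Hopfield networks

### 2.1 Model

Let $H$ be a family of subsets of $[N]$, each with at least two elements. These are the weighted simplices. Following Burns & Fukai (2023), the other faces of the complex generated by $H$ have weight zero and are not counted. The family $H$ is fixed before the patterns are drawn.

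For a vector $x$ and a set $\sigma$, write $x_\sigma=\prod_{i\in\sigma}x_i$. Products of vectors are coordinatewise. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$. The weights and the synchronous update rule are

$$w(\sigma)=\sum_{\mu=1}^P\xi^\mu_\sigma,\qquad S_i^{(t+1)}=\Theta\Big(\sum_{\sigma\in H,\ \sigma\ni i}w(\sigma)S^{(t)}_{\sigma\setminus i}\Big),\tag{1}$$

where $\Theta(x)=1$ for $x\ge0$ and $\Theta(x)=-1$ otherwise. We omit the customary factor $1/N$, which has no effect. We iterate (1) whether or not the energy $-\sum_\sigma w(\sigma)S_\sigma$ decreases.

The *stability* of neuron $i$ is

$$\lambda_i(S)=\sum_{\sigma\in H,\ \sigma\ni i}w(\sigma)S_\sigma .$$

The neuron flips if $\lambda_i<0$ and stays if $\lambda_i>0$. If $\lambda_i=0$, it flips exactly when $S_i=-1$.

Fix $0<\rho<1/2$. The *cue* is $S^{(0)}=\xi^1e$, where the signs $e_i$ are independent of each other and of the patterns, and $\Pr(e_i=-1)=\rho$. We write $\log$ for $\log_2$, and $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

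**Definition 2.1.** A sequence of families $H=H_N$ *stores* $P=P_N$ patterns at noise $\rho$ if, w.h.p., every pattern is a fixed point of (1) and the dynamics started from the cue reaches $\xi^1$.

By symmetry, the recall probability is the same for every pattern.

### 2.2 Theoretical memory capacity

Proofs of all statements are in Appendix A.2.

**Theorem 2.2 (Optimal capacity).** *Fix $0<\rho<1/2$.*

*(i) For every $\varepsilon>0$, there are families with $|H|\le\binom N2$ which store at least $(1-\varepsilon)\dfrac{N\log N}{4h(\rho)}$ patterns at noise $\rho$.*

*(ii) If families with $|H|\le\binom N2$ store $P$ patterns at noise $\rho$, then $P\le(1+o(1))\dfrac{N\log N}{4h(\rho)}$.*

The networks in (i) perform an exhaustive search, and our bound on their recall time is only $2^{o(N)}$. At linear loads the search can be kept small.

**Theorem 2.3 (Linear loads in polynomial time).** *Fix $0<\rho<1/2$ and $\alpha\ge1$. There are families with $|H|\le\binom N2$ which store at least $\alpha N$ patterns at noise $\rho$, and in which recall takes $N^{O(1)}$ updates w.h.p. The exponent depends on $\alpha$ and $\rho$.*

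## 3 Construction

One construction gives both lower bounds. Fix $0<\delta<1/100$. Let $P$ be odd, with $N\le P\le N\log^2N$. Let $b$ be an integer such that $B=P/2^b$ satisfies

$$9\delta^{-2}\log N\le B\le N^{1-4\delta}\log^2N .$$

Put

$$q=\lceil\log N\rceil,\qquad d=\Big\lceil\max\Big\{\frac{(2+6\delta)B}{\log B},\ 2\log N\Big\}\Big\rceil .$$

We take $N$ large throughout, so $d\le B$.

**Proposition 3.1.** *There are families with at most $(h(\rho)+\delta)Nd2^b+o(N^2)$ simplices which store $P$ patterns at noise $\rho$. Recall takes $2^{O(B)}$ updates w.h.p.*

We divide the neurons into an *address* $A$, a *controller* $C$ and a *memory* $V$, with $|A\cup C|=N^{1-3\delta}+O(1)$ and $|V|$ odd. All three parts carry pattern bits, are corrupted in the cue, and must be recalled. During recall we write $y=\xi^1S$. Neuron $v$ is *correct* if $y_v=1$ and *wrong* otherwise.

Most weights encode the patterns on $V$ (Section 3.1). The first update corrects the address, after which certain groups of simplices behave like parity checks with known strengths (Section 3.2). These checks make the controller simulate a machine (Section 3.3), which measures the weights on $V$ and corrects $V$ one neuron at a time (Section 3.4).

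### 3.1 Storage simplices

Choose $n=O(\log N)$ and at most $(h(\rho)+\delta)n$ distinct non-empty *parity sets* $\omega\subseteq[n]$, such that a noise vector $e$ of length $n$ can be recovered from its parities $e_\omega$ with failure probability at most $N^{-2}$. Their existence is standard, and is recalled in the proof of Lemma 3.2.

Take a grid with $\lceil N^{1-2\delta}\rceil$ rows and $\lceil N^{2\delta}\rceil$ columns. Set aside the following disjoint subsets of $V$:

- a set $D_g$ of $b$ neurons for each row $g$;
- a set $G_f$ of $d$ neurons for each column $f$;
- sets $L_1,\dots,L_q$ of *label neurons*, each of size $\ell=\lceil\log(16P)\rceil$.

Split the rest of $V$ into *blocks* of size $n$, with fewer than $n$ neurons left over. Each block receives a copy of the parity sets and its own grid position. Memory neurons outside the blocks are called *keys*. There are $N^{1-2\delta+o(1)}$ keys.

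The *storage simplices* are:

- **(S1)** the sets $\omega\cup\{a\}\cup\tau$, where $\omega$ is a parity set of the block at $(g,f)$, $a\in G_f$ and $\tau\subseteq D_g$;
- **(S2)** the subsets of $L_j\cup\{a\}$ of size at least two, for each $j$ and each key $a$.

There are at most $(h(\rho)+\delta)Nd2^b$ of the first kind and $N^{2-2\delta+o(1)}$ of the second. Let $W_i(S)$ be their total contribution to $\lambda_i(S)$.

**Lemma 3.2 (Decoding).** *The following hold w.h.p.*

*(i) $|W_i(S)|\le N^{2-2\delta+o(1)}$ for all $i\in V$ and all states $S$.*

*(ii) Suppose $y=e$ on $V$ or $y=-e$ on $V$. A deterministic algorithm makes all of $V$ correct in time $2^{O(B)}$ and space $N^{1-4\delta+o(1)}$, using three operations: flip a memory neuron; read $y_v$ for a label neuron $v$; read $w(\sigma)S_\sigma$ for a storage simplex $\sigma$.*

### 3.2 The address and the checks

Let $(\gamma_1,\gamma_2,\gamma_3)=(1+2\delta,\ 2-3\delta/2,\ 2-\delta/2)$ and $k_j=\lfloor\gamma_j\log N/\log q\rfloor$. The address consists of $k_3$ disjoint groups of $q$ neurons. Let $\Pi_j$ be the family of sets formed by taking one neuron from each of the first $k_j$ groups. Thus $|\Pi_j|=N^{\gamma_j+o(1)}$ and $k_j=o(\log N)$. Fix a subset $A_*$ of the last group, of size $\lceil\log\log N\rceil$.

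For a family $F$ of subsets of $A$, put $\Phi_F(z)=\sum_{\tau\in F}z_\tau$. Fix a family $T$ of $U=\lceil N^{1+3\delta}\rceil$ distinct subsets of $A$ such that

$$|\Phi_T(z)|\le2\sqrt U\log N\quad\text{for all }z\in\{\pm1\}^A\setminus\{\mathbf 1\}.\tag{2}$$

Uniformly random subsets work, by Hoeffding's inequality and a union bound, since $\log N\ll|A|\le\log^2N$. Fix $T_0\subseteq T$ of size $\lceil N^{1/4}\rceil$.

The *bundle* $(c,F)$ consists of the simplices $c\cup\tau$ with $\tau\in F$. Our family $H$ consists of the storage simplices and the bundles in Table 1. There, $E$ is a set of seven controller neurons specified in Section 3.3.

**Table 1:** The bundles, which have $o(N^2)$ simplices in total.

| Name | $c$ | $F$ | Total simplices, at most |
|---|---|---|---|
| address | $\emptyset$ | $\Pi_3$ | $N^{2-\delta/2+o(1)}$ |
| reset | $\{v\}$, for $v\in C\setminus E$ | $\Pi_1$ | $N^{2-\delta+o(1)}$ |
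| start | $\{v\}\cup\pi$, for $v\in E$, $\emptyset\ne\pi\subseteq A_*$ | $\Pi_1$ | $N^{1+2\delta+o(1)}$ |
| shield | $V$ | $\Pi_2$ | $N^{2-3\delta/2+o(1)}$ |
| heavy check | a subset of $C\cup V$ | $T$ | $N^{2-\delta+o(1)}$ |
| medium check | a subset of $C\cup V$ | $T_0$ | $O(N^{1.1})$ |
| fine check | a subset of $C\cup V$ | $\{\emptyset\}$ | $O(N^{0.85})$ |

We identify a check with its set $c$. It is *satisfied* if $y_c=1$ and *violated* otherwise. Medium and fine checks are called *light*. The checks are specified in the next two sections, and have the following properties:

- there are at most $N^{1-4\delta+o(1)}$ heavy checks and $O(N^{0.85})$ light checks;
- each controller neuron lies in between one and ten heavy checks, and in at most one light check;
- each memory neuron lies in at least $N^{1-4\delta}$ heavy checks.

**Lemma 3.3 (The first update).** *The following hold w.h.p.*

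*(i) Every pattern is a fixed point, and $|w(\sigma)|\le3\sqrt{P\ln N}$ for all $\sigma\in H$.*

*(ii) At time $1$, the wrong neurons of $A\cup C$ are exactly those in $E$. Moreover, $y=\pm e$ on $V$ and $y_V=1$.*

*(iii) From time $1$ onwards, the address stays correct. Each check $c$ then contributes $J_cy_c$ to the stability of each of its members, where $J_c$ is an integer independent of time. Heavy checks have $J_c=(1+O(N^{-\delta}))U$, and light checks have $|J_c|\le N^{3/4+o(1)}$. Likewise, the shield contributes $J_*y_V$ to each memory neuron, with $|J_*|\le N^{2-3\delta/2+o(1)}$. Reset and start bundles contribute $o(U)$ to each controller neuron.*

### 3.3 The controller

A *token* is a triple of heavy checks. It is *on* if all three are violated and *off* if all three are satisfied. One token, $O$, will always be off. We define the checks by saying which neurons are placed in them.

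- A *rule* $X\to c$ has an input token $X$ and a target check $c$. It uses two new controller neurons. Both are placed in the three checks of $X$, and the first is also placed in $c$.
- A rule $X\wedge Y\to c$ is the same, except that both neurons are placed in the nine checks of $X$, $Y$ and $O$.
- An *eraser* for $X$ is one new controller neuron, placed in the three checks of $X$.

The target of a rule is never one of its other checks. A rule targeting a token means three rules, one for each check. A *wire* is a token with an eraser. Each unused controller neuron is placed in one check of $O$, with at least two in each check.

A *port* is a token without an eraser, or a light check, together with a set $R\subseteq V$ whose neurons are placed in each of its checks. Its *value* is the common value $y_c$ of its checks. To *toggle* it is to reverse this value by means of a rule.

A *machine* is a deterministic Turing machine with $s$ tape cells and a fixed initial configuration. It has an input cell for each token port, which displays the port's current value. It also has an output cell for each port. When it enters a distinguished *commit* state, all ports whose output cells contain $1$ are toggled simultaneously.

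One machine step is computed by a layered circuit of constant depth with $O(s)$ terms, in which each wire is an exclusive-or of wires, and conjunctions of two wires, from the preceding layer. Indeed, the new content of a cell depends only on three neighbouring cells and at most one port. The commit and halt flags are exclusive-ors over the cells, because exactly one cell holds the head.

We arrange this circuit as a ring of layers $0,\dots,m$, where $m\ge3$ is constant, with one token-targeting rule for each term. Layer $j$ has a *clock* wire $\kappa_j$, which serves as the constant $1$, and for $j<m$ there is a rule $\kappa_j\to\kappa_{j+1}$. Configurations are encoded so that the initial one has all wires off. The layers are used as follows.

1. Layer $0$ holds a configuration, which is copied to layer $1$.
2. Each token port $X$ is read into layer $2$ by a rule with input $\kappa_1\wedge X$.
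3. Layer $m$ holds the next configuration, a wire indicating that the machine is still running, and a wire $Y_p$ for each port $p$, indicating that $p$ is to be toggled.
4. The only rule targeting port $p$ is $Y_p\wedge\kappa_{m-1}\to p$.
5. The configuration and clock pass from layer $m$ to layer $0$ in conjunction with the running wire.

The set $E$ consists of the eraser of $\kappa_0$ and the six neurons implementing $\kappa_0\to\kappa_1$.

**Lemma 3.4 (Simulation).** *Assume the conclusions of Lemma 3.3. As long as memory neurons flip, after time $1$, only in the update immediately following a commit, the network simulates the machine with $O(1)$ updates per step. If the machine halts having toggled every port an even number of times, then $O(1)$ updates later every controller neuron is correct.*

### 3.4 The ports

Let $r=2\lceil N^{1-4\delta}\rceil$ and $n_0=\lceil N^{0.85}\rceil$. Index the memory neurons by distinct binary strings of length $q$. We use the following ports.

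- For each label neuron $v$, there is one token with $R=\{v\}$.
- For each position $j\le q$ and each bit $x$, there is a *line* of $20r$ tokens. Their set $R$ consists of the neurons whose $j$th bit is $x$.
- The *clamp* consists of $40qr$ tokens with $R=V$.
- There are two *dials*, all of whose ports have $R=V$. The first has $r$ tokens and the second has $5r$. Each also has $n_0$ medium checks and $2n_0$ fine checks.

The lines can hold every memory neuron still except one. The dials give that neuron an adjustable bias, and the machine observes whether it flips.

**Lemma 3.5 (Measurement).** *W.h.p., a machine with these ports can perform each operation of Lemma 3.2(ii) in polynomial time and space $N^{1-4\delta+o(1)}$. In doing so, memory neurons flip only in the update immediately following a commit.*

## 4 Discussion

With Hebbian learning and the traditional update rule, the choice of simplices alone can take a network from the classical capacity to the limit set by the entropy of its weights. The list of simplices is long, but it contains no information about the patterns. All such information is in the weights.

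**Computation in symmetric networks.** Synchronous pairwise networks with symmetric weights have a Lyapunov function and end in cycles of length at most two (Goles & Olivos, 1980). Orponen (1996) nevertheless simulated space-bounded computation in them, using hidden units and exponentially large designed weights. Our weights are Hebbian sums of magnitude at most $P$. We rely instead on a feature of setwise connections: two neurons which flip together can read a check without changing it (Appendix A.1).

**Ideas from coding theory.** Several ingredients are classical. Multi-spin couplings were interpreted as codes by Sourlas (1989), and our checks follow the parallel bit-flipping rule of Gallager (1962) and Sipser & Spielman (1996). Storing only parities when a noisy copy is available follows Slepian & Wolf (1973) and Wyner (1974). The counting argument in Lemma 3.2 is a version of the coin-weighing argument of Erdős & Rényi (1963). The simplices (S2) act like the hash tables in sparse Walsh–Hadamard transforms (Scheibler et al., 2015), and $T$ is a small-bias set (Naor & Naor, 1993). What is new is that a Hebbian network can carry out such a decoder on its own weights, starting and finishing unaided.

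**Limitations and further analytic studies.** The construction is asymptotic, and we do not propose it as a practical or biological design. It uses some simplices of dimension close to $N$, synchronous updates, and random rather than adversarial errors. We have not determined the optimal capacity without these features. We also do not know whether order $N\log N$ patterns can be recalled in polynomial time.

## A Appendix

### A.1 A small worked example

Consider a rule $X\to c$, with all four checks of strength $1$. Neuron $u$ lies in the three checks of $X$ and in $c$, while $u'$ lies only in the checks of $X$.

If $X$ is off, then $\lambda_u\ge2$ and $\lambda_{u'}=3$, so neither moves. If $X$ is on and $c$ is satisfied, then $\lambda_u=-2$ and $\lambda_{u'}=-3$, so both flip. Each check of $X$ changes sign twice and $c$ changes sign once. The input is therefore preserved, $c$ becomes violated, and the energy rises by $2$. This is why bounded weights do not limit the length of the computation.

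### A.2 Proofs

**Proof of Lemma 3.2 (Decoding).**

*Parity sets.* Choose $\rho<\rho'<1/2$ with $h(\rho')\le h(\rho)+\delta/2$, and take $\lfloor(h(\rho)+\delta)n\rfloor$ uniformly random subsets of $[n]$. Decode to a vector with the given parities and the fewest entries $-1$. Failure requires either more than $\rho'n$ errors, or a second vector with at most $\rho'n$ errors and the same parities. The first event has probability $2^{-\Omega(n)}$, and the second at most $2^{1-\delta n/2}$. Hence some choice works for a suitable $n=O(\log N)$. Empty and repeated sets can be deleted.

*Typical patterns.* The following hold w.h.p.

**(a)** On each $D_g$, at most $(1+\delta)B$ patterns share any restriction. For a given row and restriction, this fails with probability at most $e^{-\delta^2B/3}\le N^{-4}$.

**(b)** On each $L_j$, at most $q$ patterns share any restriction. For a given restriction, this fails with probability at most $1/q!$.

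**(c)** Each pattern is *alone* on some $L_j$, meaning that no other pattern has the same restriction. This fails with probability at most $P\,16^{-q}$.

**(d)** In every block, $e$ is recovered from its parities, and most entries of $e$ on $L_1$ are $+1$.

**(e)** Let $\omega$ be a parity set of the block at $(g,f)$, and let $I=\{\mu:\xi^\mu=\xi^1\text{ on }D_g\}$. Then $(\xi^\mu_\omega)_{\mu\in I}$ is the only solution $z\in\{\pm1\}^I$ of

$$\sum_{\mu\in I}z_\mu\xi^\mu_a=\sum_{\mu\in I}\xi^\mu_\omega\xi^\mu_a\qquad(a\in G_f).$$

To prove (e), condition on all pattern coordinates outside $G_f$, and assume (a). A vector differing from the true solution in $j$ places satisfies all $d$ equations with probability at most $\min\{1/2,j^{-1/2}\}^d$. Put $j_0=B/\log^2B$. The number of vectors with $j\le j_0$ is $2^{O(B\log\log B/\log^2B)}=2^{o(d)}$, so together they contribute at most $2^{-(1-o(1))d}\le N^{-2+o(1)}$. The others contribute at most

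$$2^{(1+\delta)B}j_0^{-d/2}\le2^{(1+\delta)B-(1+3\delta-o(1))B}\le N^{-2}.$$

A union bound over the at most $2N$ parity sets gives (e).

*Part (i).* Put $\eta^\mu=\xi^\mu S$, so that $w(\sigma)S_\sigma=\sum_\mu\eta^\mu_\sigma$. For a fixed pair $(\omega,a)$, the sum over its simplices (S1) is

$$\sum_\mu\eta^\mu_\omega\eta^\mu_a\prod_{v\in D_g}(1+\eta^\mu_v).$$

By (a), this has magnitude at most $2^b(1+\delta)B\le2P$. The same bound holds if we keep only the simplices containing a given $i\in D_g$. In that case $1+\eta_i^\mu$ is replaced by $\eta_i^\mu$, so two restrictions contribute, each with half the coefficient.

A neuron is involved in at most $N^{1-2\delta+o(1)}$ pairs $(\omega,a)$. The count is $O(nd)$ for a neuron in a block, $O(nN^{1-2\delta})$ for one in $G_f$, and $O(ndN^{2\delta})$ for one in $D_g$.

For (S2), group the simplices by $j$ and by their vertex outside $L_j$, if any. By the same product formula and (b), each group contributes at most $2^\ell q+P=N^{1+o(1)}$ to $W_i$, where $P$ accounts for an omitted singleton. There are $N^{1-2\delta+o(1)}$ groups. This proves (i).

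*Part (ii).* The algorithm can read $\sum_\mu\eta^\mu_\sigma$ for any storage simplex, and needs to find $\eta^1=y$. For $u\in\{\pm1\}^{L_j}$ and a key $a\notin L_j$,

$$\sum_{\mu:\ \eta^\mu|_{L_j}=u}\eta^\mu_a=2^{-\ell}\sum_{\tau\subseteq L_j}u_\tau\sum_\mu\eta^\mu_{\tau\cup\{a\}}.\tag{3}$$

Every term on the right can be read except the one with $\tau=\emptyset$, which does not depend on $u$. The left side vanishes for at least $15/16$ of all $u$, and this determines the missing term. We thus obtain (3), and also $\sum_\mu\eta^\mu_a$ for every key $a$. Hence we can compute

$$\#\{\mu:\eta^\mu|_{L_j}=u\}=2^{-\ell}\sum_{\tau\subseteq L_j}u_\tau\sum_\mu\eta^\mu_\tau .$$

When this count is $1$, equation (3) and $u$ reveal that $\eta^\mu$ on any key we choose.

Name each pattern by the pair $(j,u)$, where $j$ is the first index at which it is alone. By (c), every pattern has exactly one name. The formulas above let us enumerate the names and read any named $\eta^\mu$ on any key, in polynomial time and polylogarithmic space. Reading $y$ on the label neurons identifies the name of pattern $1$.

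Now fix a parity set $\omega$ at $(g,f)$. We can list the names in $I$, and for $a\in G_f$ compute

$$2^{-b}\sum_{\tau\subseteq D_g}\eta^1_\tau\sum_\mu\eta^\mu_{\omega\cup\{a\}\cup\tau}=\sum_{\mu\in I}\eta^\mu_\omega\eta^\mu_a .$$

Up to the signs $S_\omega$ and $S_a$, these are the equations in (e). Exhaustive search therefore finds $(\eta^\mu_\omega)_{\mu\in I}$, and in particular $y_\omega$. It takes time $2^{O(B)}$ and space $O(B\log N)+\log^{O(1)}N$.

These computations are valid in every state $S$. The algorithm first finds the sign in $y=\pm e$ by a majority vote on $L_1$. For each block in turn, it computes the parities $y_\omega$, converts them to $e_\omega$, decodes by (d), and flips the wrong neurons. Finally, it computes $y_a$ for each key and flips the wrong keys. ∎

**Proof of Lemma 3.3 (The first update).**

There are at most $N^{2+o(1)}$ simplices, so the bound on $|w(\sigma)|$ follows from Hoeffding's inequality. Consequently, a light check contributes at most $N^{3/4+o(1)}$ to any stability, and all light checks together at most $N^{1.6+o(1)}$.

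*Cross-talk.* Call $(\nu,S)$ *admissible* if $S$ agrees with $\xi^\nu$ on $A$, or if $\nu=1$ and $S$ agrees with the cue on $A$. Regard the address simplices through $a\in A$ as a bundle with $c=\{a\}$, whose family takes one neuron from each other group.

Consider such a bundle, or a reset, start, shield or heavy bundle, $(c,F)$. Let $F'$ be either $F$ or its subfamily containing a given address neuron. Then

$$\sum_{\tau\in F'}w(c\cup\tau)S_{c\cup\tau}=(\xi^\nu S)_c\,\Phi_{F'}(\xi^\nu S)+S_c\sum_{\mu\ne\nu}\xi^\mu_c\,\Phi_{F'}(\xi^\mu S).\tag{4}$$

We claim that w.h.p., in all admissible cases, the last term has magnitude at most

$$\sqrt{P|F|}\,N^{o(1)}.\tag{5}$$

That magnitude depends on $S$ only through its restriction to $A$. Thus only $O(P^2)$ vectors $z=(\xi^\mu S)|_A$ occur, and each is uniform. W.h.p. all are at Hamming distance at least two from $\mathbf1$. For the subfamily of $T$ containing $a$, we have $\Phi_{F'}(z)=(\Phi_T(z)-\Phi_T(z'))/2$, where $z'$ is $z$ with $a$ flipped. So (2) gives $|\Phi_{F'}(z)|\le\sqrt{|F|}N^{o(1)}$ when $F=T$.

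In the other cases, $|F|=q^k$ for some $k$. Then $\Phi_{F'}(z)$ is zero or, up to sign, a product of $k'\le k$ of the group sums $x_1,\dots,x_{k_3}$ of $z$. Since $\mathbb E\exp(x_j^2/(4q))\le\sqrt2$, we have $\sum_jx_j^2\le20q\log N$ with probability $1-O(N^{-5})$. The arithmetic–geometric mean inequality and $k'=o(\log N)$ then give

$$|\Phi_{F'}(z)|\le(20q\log N/k')^{k'/2}\le\sqrt{|F|}\,N^{o(1)}.$$

Finally, choose $v\in c$ and condition on everything except $(\xi^\mu_v)_{\mu\ne\nu}$. The last sum in (4) then has independent random signs and fixed coefficients. With probability at least $1-2e^{-\log^2N/2}$, it is at most $\log N$ times the Euclidean norm of those coefficients. A union bound over polynomially many cases proves (5).

*The cue.* W.h.p., $A_*$ contains an error and every group sum of $e$ is at least $(1-2\rho)q/2$. Hence a product of $k$ group sums of $e$ is at least $q^kN^{-o(1)}$. Also, (2) applies to $e|_A$.

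*Address neurons.* Let $(\nu,S)$ be admissible and $a\in A$. By (4) and (5), the address simplices contribute $\xi^\nu_aS_a$ times a number at least $N^{2-\delta/2-o(1)}$ to $\lambda_a$. Every other bundle $(c,F)$, apart from the light checks, contributes at most $2|F|$ in magnitude. The remaining contributions therefore total at most $N^{2-\delta+o(1)}$, and the next value of $a$ is $\xi^\nu_a$.

During recall, the address is thus correct from time $1$ onwards. A check $(c,F)$ then contributes $J_cy_c$, where

$$J_c=\sum_{\tau\in F}w(c\cup\tau)\,\xi^1_{c\cup\tau},\tag{6}$$

and similarly for the shield. The estimates in (iii) follow from (4), (5) and the bound for light checks.

*Controller neurons at time $0$.* The checks contribute at most $N^{1+3\delta/2+o(1)}$ to $\lambda_v$, by (2) and (5). If $v\notin E$, the main term of its reset bundle is $e_v\Phi_{\Pi_1}(e)$. This dominates all other terms, since $\Phi_{\Pi_1}(e)\ge N^{1+2\delta-o(1)}$. So $v$ becomes correct.

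If $v\in E$, the main terms of its $O(\log N)$ start bundles sum to

$$e_v\Phi_{\Pi_1}(e)\Big(\prod_{a\in A_*}(1+e_a)-1\Big)=-e_v\Phi_{\Pi_1}(e).$$

This again dominates, so $v$ becomes wrong.

*Memory neurons at time $0$.* The shield contributes $e_V$ times a number at least $N^{2-3\delta/2-o(1)}$. The heavy checks contribute at most $N^{1-4\delta}N^{1+3\delta/2+o(1)}$ in total. Storage simplices and light checks contribute at most $N^{2-2\delta+o(1)}$. Hence all of $V$ stays if $e_V=1$, and all of $V$ flips if $e_V=-1$. Since $|V|$ is odd, $y_V=1$ in either case. This proves (ii).

*Fixed points.* Let $S=\xi^\nu$. We have seen that the address is stable. Every heavy check contributes $(1+o(1))U$ to each of its members. For a controller neuron, all other terms total $o(U)$. For a memory neuron, the heavy checks total at least $(1-o(1))N^{2-\delta}$, and all other terms at most $N^{2-3\delta/2+o(1)}$. So every stability is positive. ∎

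**Proof of Lemma 3.4 (Simulation).**

*Rules.* Suppose that each token is on or off, and that $O$ is off. Write $y_X=-1$ if $X$ is on and $y_X=1$ otherwise. By Lemma 3.3(iii), both neurons of a rule $X\to c$ have stability within $(1+o(1))U$ of $3Uy_X$. Both neurons of $X\wedge Y\to c$ have stability within $(1+o(1))U$ of $3U(y_X+y_Y+1)$.

Thus both neurons flip if all inputs are on, and neither flips otherwise. Their joint flip changes the target and no other check. An eraser flips exactly when its wire is on, and unused neurons never flip. A flip of a memory neuron affects the three checks of a token equally. Our supposition therefore persists.

An eraser cancels the current value of its wire. So the next value of a wire is the exclusive-or of the rules targeting it, as the circuit requires. In particular, a layer with all wires off produces a layer with all wires off.

*The start.* At time $1$, each check of $\kappa_0$ contains seven wrong controller neurons, each check of $\kappa_1$ contains one, and no other check contains any. Hence the supposition holds, and the only wires on are $\kappa_0$ and $\kappa_1$. The ring holds two copies of the initial configuration: a leading copy in layer $1$ and a trailing copy in layer $0$. Each advances one layer per update.

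*Ports.* The rule $Y_p\wedge\kappa_{m-1}\to p$ can act only for the leading copy, since layer $m-1$ is empty when the trailing copy is in layer $m$. So each commit toggles the required ports once.

If the leading copy is in layer $m$ at time $t$, the ports have been toggled at time $t+1$. By hypothesis, the memory has settled by time $t+2$. The two copies read the ports at times $t+2$ and $t+3$, and so receive the same up-to-date inputs. Their initial readings, at times $1$ and $2$, also agree. Thus both copies follow the same run of the machine, and both vanish when it halts.

*The finish.* Apart from the rules targeting ports, every flip caused by the leading copy is repeated one update later by the trailing copy. The trailing copy makes one additional move, its first, from layer $0$ to layer $1$. This flips exactly the neurons of $E$, which were the wrong ones at time $1$. The neurons of a rule targeting a port flip once per toggle. If each port was toggled an even number of times, every controller neuron therefore ends up correct. ∎

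**Proof of Lemma 3.5 (Measurement).**

Put $Z=3rU\ge N^{2-\delta}$. By Lemmas 3.2(i) and 3.3(iii), the storage simplices, shield, label tokens and light checks contribute $o(Z)$ in total to the stability of any memory neuron. The other contributions are as follows.

- A line with all tokens off contributes $(20+o(1))Z$ to each member.
- The clamp with all tokens off contributes $(40+o(1))qZ$.
- The dials contribute $\Delta_1$ and $\Delta_2$, where $|\Delta_1|\le(1+o(1))Z$ and $|\Delta_2|\le(5+o(1))Z$.

Each memory neuron lies in $q$ lines. Hence none flips while the clamp is off, whatever the other ports do. This is the situation at time $1$, since $y_V=1$.

The value of a port is $y_R(-1)^t$, where $t$ is the number of times it has been toggled. The machine records these numbers modulo $2$. It can therefore read $y_v$ from a label token, and $y_V$ from a clamp token. In particular, it knows the values of the light ports too, and can give all ports any prescribed values in one commit.

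*Step 1: probing a neuron.* Call a line or the clamp *balanced* if exactly half of its tokens are on. Balanced groups contribute $O(qN^{-\delta}Z)=o(Z)$ in total.

To *probe* $i\in V$, balance the clamp and the $q$ lines through $i$ in a fixed way. Turn off all other lines and all label tokens, and set the dials as desired. Every $v\ne i$ lies in a line which is off, so $\lambda_v\ge(20-6-o(1))Z>0$. For $i$ itself,

$$\lambda_i=\theta_i+\Delta_1+\Delta_2+\widetilde W_i(S),\qquad\widetilde W_i(S)=W_i(S)+J_*y_V,\tag{7}$$

where $\theta_i=o(Z)$ is an integer which is the same in every probe of $i$.

If $i$ flips, balanced groups remain balanced and the other lines remain off. The input to $i$ from each check, the shield and the storage simplices is unchanged by its own flip. So no memory neuron flips again before the next commit. The machine sees whether $i$ flipped by reading a clamp token.

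Turning on all tokens of the second dial gives $\lambda_i\le(-4+o(1))Z$, which forces a flip. Thus the machine can flip any memory neuron, and can undo any probe. It remains to read the weights.

*Step 2: the dials have no gaps.* Order the ports of each kind within a dial. A setting of the dial is *standard* if its violated ports are:

- an initial segment of the tokens;
- an initial segment of the medium checks;
- an initial segment of the first $n_0$ fine checks;
- at most ten of the last $n_0$ fine checks.

There are polynomially many standard settings. All values of $\Delta_j$ have the same parity, since they are signed sums of the same integers. We claim that, w.h.p., the standard settings realise every integer of that parity in $[-Z/2,Z/2]$ for the first dial, and in $[-4Z,4Z]$ for the second.

Call $\{x,x+2,\dots,x+L\}$ a *run* of length $L$. Suppose consecutive terms of a sequence differ by even numbers of magnitude at most $L$. Then the translates of the run by these terms form a single run, at least as long as the range of the sequence. We build one run and then apply this observation three times.

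Put $M=\sqrt{P\ln N}$. Each fine check has a neuron in no other fine check. By (6), their strengths $J_c$ are therefore independent, each distributed as $1$ plus a sum of $P-1$ random signs. As $P$ is odd, Stirling's formula shows that every odd value of magnitude at most $M/2$ has probability at least $N^{-5/8-o(1)}$. By Chernoff's bound, w.h.p. each such value occurs at least ten times among the last $n_0$ fine checks. Every integer in $[0,4M]$ is a sum of at most ten such values. Violating a check changes the dial by $-2J_c$, so these checks give a run of length at least $6M$.

The initial segments of the first $n_0$ fine checks move the dial in steps of at most $6M$. Their total strength is $n_0$ plus a sum of $n_0(P-1)$ independent signs. Its standard deviation is at least $(1-o(1))N^{0.925}$, so w.h.p. its magnitude exceeds $N^{0.9}$. We obtain a run of length at least $N^{0.9}$.

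The medium checks move the dial in steps of at most $N^{3/4+o(1)}$. By (6) and the orthogonality of distinct monomials, their total strength has mean $n_0|T_0|\ge N^{1.1}$ and variance $(P-1)n_0|T_0|=N^{2.1+o(1)}$. By Chebyshev's inequality, w.h.p. we obtain a run of length at least $N^{1.1}$.

Finally, the tokens move the dial in steps of at most $7U<N^{1.1}$. Their contribution goes from $(1+o(1))Z$ to $-(1+o(1))Z$ for the first dial, and over five times this range for the second. The light checks contribute only $o(Z)$, so the claim follows.

*Step 3: exact differences.* The machine does not know the strengths $J_c$, so it uses the second dial to calibrate the first. Fix $i$ and the value of $S_i$. For a memory state $S$ and a standard setting $p$ of the first dial, put

$$\Psi(S,p)=\widetilde W_i(S)+\Delta_1(p).$$

These integers all have the same parity, and have magnitude at most $(1+o(1))Z$.

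We have $\Psi(S,p)<\Psi(S',p')$ exactly when some standard setting of the second dial makes $i$ flip for $(S,p)$ but not for $(S',p')$. One direction is immediate from (7). For the other, the two values differ by at least $2$. By Step 2, we can choose $\Delta_2$ so that the smaller stability lies in $\{-2,-1\}$ if $S_i=1$, or in $\{-1,0\}$ if $S_i=-1$. This choice separates them.

The machine can thus compare any two values of $\Psi$ with polynomially many probes. We only use states within distance $O(\log N)$ of the current one, moving between them by forced flips and restoring the current state afterwards.

Let $p_0$ be the standard setting which violates half of the tokens and no light checks, so $\Delta_1(p_0)=o(Z)$. Given $S$ and $S'$, Step 2 supplies a standard $p$ with $\Psi(S,p)=\Psi(S',p_0)$, and the machine finds one by comparisons. Then

$$\widetilde W_i(S')-\widetilde W_i(S)=\Delta_1(p)-\Delta_1(p_0).$$

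One comparison gives the sign of the right side. Since there are no gaps, its magnitude is twice the number of distinct standard values of $\Delta_1$ in the half-open interval between $\Delta_1(p_0)$ and $\Delta_1(p)$. The machine finds this number by enumerating the standard settings and counting those in the interval which equal no earlier one.

*Step 4: individual weights.* Let $\sigma\subseteq V$ with $2\le|\sigma|=O(\log N)$, and pick $i\in\sigma$. Write $S^Y$ for $S$ with the neurons in $Y$ flipped. Then

$$2^{1-|\sigma|}\sum_{Y\subseteq\sigma\setminus i}(-1)^{|Y|}\,\widetilde W_i(S^Y)=J_*y_V+Q(\sigma),$$

where $Q(\sigma)$ is the sum of $w(\sigma')S_{\sigma'}$ over storage simplices $\sigma'\supseteq\sigma$. The coefficients on the left sum to zero, so Step 3 computes the left side.

If $\sigma$ consists of two neurons from different blocks, then $Q(\sigma)=0$. This gives $J_*y_V$, and hence $Q(\sigma)$ in general. For a storage simplex $\sigma$, Möbius inversion gives

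$$w(\sigma)S_\sigma=\sum_{\sigma'\supseteq\sigma}(-1)^{|\sigma'\setminus\sigma|}Q(\sigma').$$

Only faces of storage simplices contribute. Storage simplices have $O(\log N)$ vertices, so there are polynomially many such faces, and they can be enumerated without repetition in polylogarithmic space. The whole procedure takes polynomial time. It needs $O(1)$ cells per port and polylogarithmic further space. ∎

**Proof of Proposition 3.1.**

Let the machine run the algorithm of Lemma 3.2(ii), with its operations implemented by Lemma 3.5. It then toggles, in one commit, every port which has been toggled an odd number of times, and halts. Its initial tape contains only the numerical parameters and the parity sets, so $H$ does not depend on the patterns.

The machine uses $s\le N^{1-4\delta+o(1)}$ cells. Its $O(s)$ neurons therefore fit in $C$, and the checks have the properties listed in Section 3.2.

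All listed simplices are distinct. Checks in different wires have different erasers, and the three checks of one wire have different neurons targeting them. Each port check has its own targeting neuron, and each check of $O$ has its own unused neurons. Every check has at least two neurons, including one from $C$, which separates its simplices from those of the other bundles and from the storage simplices. The count follows from Section 3.1 and Table 1.

Work on the event that the conclusions of Lemmas 3.2, 3.3 and 3.5 hold. All patterns are fixed points. At time $1$ we have $y=\pm e$ on $V$, and the clamp holds the memory still. Every commit before the last is a probe. By induction on time, the hypothesis of Lemma 3.4 holds and the machine is simulated faithfully, so all of $V$ becomes correct.

The last commit then gives every port the value $y_R=1$, and the clamp holds $V$ in place. By Lemma 3.4, the controller becomes correct. The address has been correct since time $1$. The network therefore reaches $\xi^1$ within $2^{O(B)}N^{O(1)}=2^{O(B)}$ updates. ∎

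**Proof of Theorem 2.2 (Optimal capacity).**

(i) We may assume $\varepsilon<1$. Let $P$ be the least odd integer above $(1-\varepsilon)N\log N/(4h(\rho))$, and take $b=\lceil4\delta\log N\rceil$. Then $\log B=(1-4\delta+o(1))\log N$. Proposition 3.1 uses at most

$$\Big((1-\varepsilon)\,\frac{h(\rho)+\delta}{h(\rho)}\cdot\frac{1+3\delta}{1-4\delta}+o(1)\Big)\frac{N^2}{2}$$

simplices. For small enough $\delta$, this is eventually less than $\binom N2$.

(ii) Generate an independent cue $\tilde\xi^\mu$ for every pattern. Let $\Xi$, $\tilde\Xi$ and $w$ denote the lists of patterns, cues and weights, and let $\mathrm{Ent}$ denote entropy in bits.

With probability $1-o(1)$, the pattern $\xi^\mu$ is the fixed point reached from $\tilde\xi^\mu$, which is a function of $(w,\tilde\xi^\mu)$. Fano's inequality gives $\mathrm{Ent}(\xi^\mu\mid w,\tilde\xi^\mu)=o(N)$, uniformly in $\mu$ by symmetry. Each weight is an affine image of a $\mathrm{Binomial}(P,1/2)$ variable, and so has entropy at most $\frac12\log P+O(1)$. Therefore

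$$PNh(\rho)=\mathrm{Ent}(\Xi\mid\tilde\Xi)\le\mathrm{Ent}(w)+\sum_\mu\mathrm{Ent}(\xi^\mu\mid w,\tilde\xi^\mu)\le\binom N2\Big(\frac12\log P+O(1)\Big)+o(PN).$$

It follows that $P=O(N(1+\log P))$, so $\log P\le(1+o(1))\log N$. Substituting this into the last display proves the bound. The argument applies to any recall algorithm which sees only the weights and the cue. ∎

**Proof of Theorem 2.3 (Linear loads in polynomial time).**

Take $\delta=1/200$, let $P$ be the least odd integer above $\alpha N$, and put $\beta=\max\{9\delta^{-2},20\alpha\}$. Choose $b$ so that $\beta\log N\le B<2\beta\log N$. For large $N$ we have $d=\lceil2\log N\rceil$. Proposition 3.1 uses at most

$$2NdP/B+o(N^2)\le6NP/\beta+o(N^2)\le(0.3+o(1))N^2$$

simplices, and recall takes $2^{O(B)}=N^{O(1)}$ updates. ∎
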